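# The Design-Free Minimax Rate of Additive Models with Arbitrary Convex Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax prediction risk of an additive model under the least favourable design. The components range over arbitrary convex classes, and their number is arbitrary. The rate is computed one component at a time. Fit each symmetrized class by least squares to $N$ shuffled labels $\pm\sigma\sqrt{N/n}$, and record the largest expected $R^2$ that any $N$ inputs allow. The risk has order $\sigma^2\min(1,N/n)$, where $N$ is the first value at which these numbers sum to less than $1/2$. A Bayesian estimator attains this rate in sparse models at the optimal selection cost, and the result extends to the population norm for bounded regression functions. We also prove that, on every individual design, the minimax risk of a sum of $s$ convex classes is at most a constant times the sum of the component risks at noise levels $\sigma,\sigma/2,\dots,\sigma/s$. This inequality is best possible for every risk curve.

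**Keywords:** Additive Model, Minimax Rate, Arbitrary Design, PAC-Bayes, Fat-Shattering Dimension, Minkowski Sum

## 1. Introduction

An additive model replaces one high dimensional regression problem by $s$ smaller ones, so one would like to read off its difficulty from that of its components. For many particular classes the component rates add up. The proofs usually restrict the dependence between covariates, through independence, a compatibility condition or bounds on the joint density (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Sadhanala and Tibshirani, 2019; Tan and Zhang, 2019; Ferrere et al., 2026).

Suzuki (2012) removed these restrictions by a PAC-Bayesian analysis of Gaussian process priors. Write $\epsilon_n^2$ for the rate of one component. His bound is $s\epsilon_n^2$ when the components lie in the reproducing kernel Hilbert spaces of the priors. It becomes $s^2\epsilon_n^2$ in the misspecified case, because the approximation errors may align. This leaves a basic question open. If nothing is assumed about the design, what is the optimal rate, and which property of the components determines it?

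General minimax theory does not answer this. The risk over a given convex set is governed by its local entropy (Le Cam, 1973; Birgé, 1983; Neykov, 2022). Here that set is a Minkowski sum of many sets whose relative position depends on the design. Uniform entropy is closely tied to the fat-shattering dimension (Mendelson and Vershynin, 2003; Rudelson and Vershynin, 2006), and Attias and Kontorovich (2021) give upper bounds on that dimension for aggregates of classes. Mourtada (2023) studies Minkowski sums for the Gaussian coding regret. We shall see, however, that neither the fat-shattering dimensions nor the minimax rates of the components determine the rate of the sum.

Our contributions are the following.

(i) We give a formula for the design-free minimax rate of every additive model with convex components (Theorem 2). The classes may all be different, and no smoothness, boundedness or entropy condition is imposed. We extend the formula to sparse models and to the population norm (Theorem 4).

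(ii) We prove a sum rule for minimax risks that holds on each individual design, and show that it is optimal for every risk curve (Theorem 5). It implies that the factor $s^2$ is never the right order on the interpolation spaces considered by Suzuki (2012).

Both upper bounds use covering relations of the form $K\subset X+\eta K+D$, where $X$ is finite, $\eta$ is small and $D$ has small mean width. Such relations can be added over any number of components while $\eta$ stays fixed. The lower bound in (i) shuffles the columns of the design independently, so that the components reinforce one another.

## 2. Preliminary

### 2.1. Problem Settings

We observe $y_i=f^{\rm o}(x_i)+\xi_i$ for $i=1,\dots,n$, where $x_i\in\mathcal X_1\times\dots\times\mathcal X_M$. Let $F_m$ be a convex set of real functions on $\mathcal X_m$ that contains $0$. For nonempty $J\subset\{1,\dots,M\}$ and $1\le s\le M$, put

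$$F_J=\Big\{x\mapsto b+\sum_{m\in J}f_m(x^{(m)}):\ b\in\mathbb R,\ f_m\in F_m\Big\},\qquad F[s]=\bigcup_{|J|=s}F_J .$$

The symmetrized classes are $\bar F_m=\mathbb R+\frac12(F_m-F_m)$ and $\bar F_J=\frac12(F_J-F_J)=\sum_{m\in J}\bar F_m$.

On $\mathbb R^N$ we write $|\cdot|$ for the Euclidean norm, $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, and $\|u\|_N^2=\langle u,u\rangle_N$. Let $\mathbb B$ be the unit ball of $\|\cdot\|_N$ and $Q=[-1,1]^N$. The *trace* of a class on a list of points is the set of its vectors of values there. A set is *$a$-separated* if its pairwise distances exceed $a$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and universal.

For i.i.d. $\mathcal N(0,\sigma^2)$ noise, the *design-free minimax risk* is

$$\mathcal R_n(F)=\sup_{x_1,\dots,x_n}\ \inf_{\hat f}\ \sup_{f^{\rm o}\in F}\mathrm E\|\hat f-f^{\rm o}\|_n^2 .$$

When the $x_i$ are i.i.d. from an unknown law $P$, independently of the noise, we consider

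$$\mathcal P_n(F,B)=\inf_{\hat f}\ \sup_P\ \sup_{f^{\rm o}\in F:\ |f^{\rm o}|\le B\ P\text{-a.s.}}\mathrm E\|\hat f-f^{\rm o}\|_{L_2(P)}^2 .$$

For $\mathcal P_n$ only, we assume that each $F_m$ consists of measurable functions and has a countable subclass that is dense in every trace.

### 2.2. Null Coefficient of Determination and Dimensions

For even $N$, let $\varepsilon$ be uniform among the vectors in $\{-1,1\}^N$ whose entries sum to zero. The *null $R^2$* of the $m$-th class at amplitude $a>0$ is

$$\varrho_m(N,a)=\sup_{z\in\mathcal X_m^N}\mathrm E\Big[1-\inf_{f\in\bar F_m}\frac{\|a\varepsilon-f(z)\|_N^2}{a^2}\Big]=\sup_z\mathrm E\sup_{f\in\bar F_m}\Big[\frac{2\langle\varepsilon,f(z)\rangle_N}{a}-\frac{\|f(z)\|_N^2}{a^2}\Big].$$

It lies in $[0,1]$. It is an offset complexity in the sense of Liang et al. (2015), taken with the permuted signs of Tolstikhin et al. (2015). Define

$$N_J=\min\Big\{N\in\{2,4,\dots\}:\ N\ge n\ \text{ or }\ \sum_{m\in J}\varrho_m\big(N,\sigma\sqrt{N/n}\big)<\tfrac12\Big\}.\tag{1}$$

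A convex class $F$ *shatters* $k$ points at scale $a$ if its trace on them contains a translate of $[-a,a]^k$. The supremum of such $k$ is the fat-shattering dimension $\mathrm{fat}(F,a)$. For a symmetric class the cube can be taken centred. Subsets of $\mathbb R^N$ are regarded as classes on $\{1,\dots,N\}$.

A subset of $\mathbb R^N$ has *metric dimension at most $d$ at scale $a$* if each of its $a$-separated subsets has at most $(3r/a)^d$ points in every ball of radius $r\ge a$. Distances here are measured by $\|\cdot\|_N$.

### 2.3. Bayesian Estimator

Let $a_J=C_0\sigma\sqrt{N_J/n}$, where the universal constant $C_0$ is fixed in Appendix B. Let $S_J$ be a maximal $a_J$-separated subset of the trace of $F_J$ on the design. For a temperature $\beta>0$, set

$$W_J=\sup_{f\in\mathbb R^n}\sum_{\theta\in S_J}e^{-|\theta-f|^2/(16\beta)},\qquad \Pi=\sum_{J\ne\emptyset}2^{-|J|}\binom M{|J|}^{-1}W_J^{-1}\sum_{\theta\in S_J}\delta_\theta .$$

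This prior may be improper, but it satisfies

$$\int e^{-|\theta-f|^2/(16\beta)}\,\Pi(\mathrm d\theta)\le1\qquad\text{for all }f\in\mathbb R^n.\tag{2}$$

The estimator $\hat f$ is the mean of the probability measure proportional to $\exp\{-\sum_i\omega_i(y_i-\theta_i)^2/\beta\}\,\Pi(\mathrm d\theta)$. For a fixed design all $\omega_i$ equal $1$. Random weights will be used for the population norm.

## 3. Noise Assumption and PAC-Bayesian Bound

**Assumption 1** *The $\xi_i$ are independent, and $\mathrm Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.*

The next bound is a variant of the localized PAC-Bayesian inequalities of Zhang (2006) and Catoni (2007).

**Theorem 1** *Suppose that Assumption 1 holds, that $\beta\ge4\sigma^2$, and that $\Pi$ is a discrete measure satisfying (2). Suppose also one of the following:*

- *all $\omega_i$ equal $1$;*
- *the $\omega_i$ are i.i.d. Bernoulli$(1/2)$, independent of the noise, and $(\theta_i-f^{\rm o}(x_i))^2\le2\beta$ for every $i$ and every atom $\theta$.*

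*Then*

$$\mathrm E\|\hat f-f^{\rm o}\|_n^2\le16\inf_\theta\Big\{\|\theta-f^{\rm o}\|_n^2+\frac\beta n\log\frac1{\Pi(\{\theta\})}\Big\}.$$

**Proof** Put $u=\theta-f^{\rm o}$ and $Z(\theta)=\sum_i\omega_i(u_i^2-2\xi_iu_i)$. Assumption 1 gives $\mathrm E_\xi e^{-Z/\beta}\le\exp\{-\sum_i\omega_iu_i^2/(2\beta)\}$. Since $(1+e^{-v})/2\le e^{-v/4}$ on $[0,1]$, in both cases $\mathrm Ee^{-Z/\beta}\le e^{-|u|^2/(8\beta)}$. By Jensen's inequality,

$$\frac{|\hat f-f^{\rm o}|^2}{16\beta}\le\log\int e^{|u|^2/(16\beta)-Z/\beta}\,\mathrm d\Pi-\log\int e^{-Z/\beta}\,\mathrm d\Pi .$$

The first logarithm has nonpositive expectation by (2). Bound the second integral below by the contribution of one atom, and use $\mathrm EZ\le|u|^2$. ∎

We also need to bound the normalizer. Let $S$ be an $a$-separated subset of a set of metric dimension at most $d$ at scale $a$. With $\mathcal E$ a standard exponential variable, the sum defining $W$ is the expected number of points of $S$ in a ball of radius $\sqrt{16\beta\mathcal E/n}$. With $\kappa=\max\{1,16\beta d/(na^2)\}$, this gives

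$$W\le(9\kappa)^{d/2}\,\mathrm E(1+\mathcal E/d)^{d/2}\le2(9\kappa)^{d/2}.\tag{3}$$

## 4. Main Results

### 4.1. General Results

**Theorem 2 (Design-free minimax rate)** *For all convex component classes and all $J$, $n$ and $\sigma>0$,*

$$\mathcal R_n(F_J)\asymp\frac{\sigma^2N_J}{n}.$$

The left side is a supremum over all joint designs. The right side involves no joint design, and the components interact only through the sum in (1). The heart of the proof is the following two-sided statement.

**Theorem 3 (Shattering by a sum of classes)** *Let $N\ge2$ be even and $a>0$.*

*(i) If $\sum_{m\in J}\varrho_m(N,a)\ge\frac12$, then $\mathrm{fat}(F_J,ca)\ge cN$.*

*(ii) If $\sum_{m\in J}\varrho_m(N,a)<\frac12$, then $\mathrm{fat}(F_J,Ca)\le\mathrm{fat}(\bar F_J,Ca)\le CN$.*

The proof, in Appendix A, also describes a design that is least favourable up to constants. Choose about $N_J$ inputs for each component separately, shuffle the columns independently, and replicate a suitable constant fraction of the rows.

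For sparse models define

$$\psi=\sigma^2\min\Big\{1,\ \frac{\max_{|J|=s}N_J+s\log(eM/s)}n\Big\}.$$

**Theorem 4 (Sparse models and the population norm)**

*(a) Under Assumption 1, with $\beta=4\sigma^2$, the estimator of Section 2.3 satisfies, for every design and every $f^{\rm o}$,*

$$\mathrm E\|\hat f-f^{\rm o}\|_n^2\le C\min_J\Big\{\inf_{f\in F_J}\|f-f^{\rm o}\|_n^2+\mathcal R_n(F_J)+\frac{\sigma^2|J|}n\log\frac{eM}{|J|}\Big\}.$$

*(b) If every $F_m$ contains a function taking two values at least $\sigma$ apart, then $\mathcal R_n(F[s])\asymp\psi$.*

*(c) For $B\ge\sigma$ we have $\mathcal P_n(F[s],B)\le C'\psi$, where $C'$ depends only on $B/\sigma$. If the classes are symmetric and satisfy the condition in (b), then also $\mathcal P_n(F[s],B)\ge c\psi$.*

Theorems 2 and 4 are proved in Appendix B. A bound in the population norm was listed as future work by Suzuki (2012).

On a particular design the components may be much easier than in the worst case. The next theorem transfers this advantage to the sum. For $K\subset\mathbb R^n$ let

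$$\mathsf r(K;\sigma)=\inf_{\hat\theta}\sup_{\theta\in K}\mathrm E|\hat\theta(y)-\theta|^2,\qquad y\sim\mathcal N(\theta,\sigma^2I).$$

If $K$ is the trace of a class, then $\mathsf r(K;\sigma)/n$ is the minimax risk of that class on the given design.

**Theorem 5 (Sum rule)** *For all nonempty convex sets $K_1,\dots,K_s\subset\mathbb R^n$,*

$$\mathsf r(K_1+\dots+K_s;\sigma)\le C\sum_{m=1}^s\sum_{t=1}^s\mathsf r(K_m;\sigma/t).\tag{4}$$

*Conversely, fix a bounded convex set $K$, an integer $s$ and $\sigma>0$. There are congruent boxes $K_1,\dots,K_s$ in some Euclidean space such that $\mathsf r(K_m;\tau)\asymp\mathsf r(K;\tau)$ for all $\tau>0$ and the two sides of (4) agree up to a universal constant.*

The proof is in Appendix C. It follows that a common risk curve $\mathsf r(\cdot)$ guarantees a risk of order at most $s\,\mathsf r(\sigma)$ for the sum if and only if $\sum_{t\le s}\mathsf r(\sigma/t)=O(\mathsf r(\sigma))$.

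### 4.2. Convergence Rates on Several Classes

In this section $\sigma=1$ and $|J|=s$. The proofs are in Appendix D.

#### 4.2.1. Polynomial entropy and interpolation spaces

**Corollary 6** *Suppose that each $F_m$ has sup-norm metric entropy at most $Au^{-p}$ at every radius $u>0$. Then*

$$\mathcal R_n(F_J)\le C_{A,p}\min\{1,\Lambda_p(s)\,n^{-2/(2+p)}\},\qquad\Lambda_p(s)=\begin{cases}s,&p<2,\\ s\log(es),&p=2,\\ s^{2p/(2+p)},&p>2.\end{cases}$$

*Suppose in addition that $p\ne2$ and that each $F_m$ shatters $j$ points at scale $A'j^{-1/p}$ for all $j\ge1$. Then the reverse inequality holds with a constant depending on $A'$ and $p$.*

Let the unit ball of a kernel space $\mathcal H$ have sup-norm entropy $O(u^{-2\gamma})$. For each $t>0$, every element of the unit ball of $[L_\infty,\mathcal H]_{\vartheta,\infty}$ is within $2t^\vartheta$ of a function of $\mathcal H$-norm at most $2t^{\vartheta-1}$. The corollary therefore applies with $p=2\gamma/\vartheta$. Theorem 6 of Suzuki (2012) gives $s^2n^{-2/(2+p)}$ here, and $\Lambda_p(s)=o(s^2)$ for every $p$.

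#### 4.2.2. Lipschitz interactions

**Theorem 7** *If each $F_m$ is the class of 1-Lipschitz functions on $[0,1]^2$, then*

$$\mathcal R_n(F_J)\asymp\min\Big\{1,\ s\sqrt{\frac{\log(es)}n}\Big\}.$$

The logarithm comes from the optimal matching theorem of Ajtai et al. (1984).

Compare the class of maps $x\mapsto\langle w,x\rangle$, with $w$ and $x$ in the unit ball of $\ell_2$. Once the intercept is included, both classes have fat-shattering dimension of order $1+a^{-2}$ and one-component rate $n^{-1/2}$. For the linear class, the Cauchy–Schwarz inequality gives $\varrho_m(N,a)\le C/(a\sqrt N)$, so its additive rate is $O(s/\sqrt n)$. Thus the orders of the component dimensions and risks cannot replace $\varrho_m$ in Theorem 2.

## 5. Conclusion and Discussion

Without conditions on the design, the quantity that adds across components is the null $R^2$, and its sum determines the minimax rate. Minimax risks themselves need not add, and (4) is their sharp replacement.

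Our estimator is built from nets and is not computationally efficient. The population bound requires a bounded regression function, and we have not determined its sharp dependence on $B/\sigma$. The proofs use convexity throughout, so nonconvex components, such as ridge functions with unknown directions, remain open.

## Appendix A. Proof of Theorem 3

Rescale so that $a=1$, and write $\varrho_m=\varrho_m(N,1)$. Call a vector *centred* if its entries sum to zero. The vector $\varepsilon$ can be generated by drawing a uniform perfect matching of the indices and giving each pair opposite signs according to an independent fair coin. Lemmas 8–12 are in Appendix E.

### A.1. Part (i)

Centring $\theta$ can only increase $2\langle\varepsilon,\theta\rangle_N-\|\theta\|_N^2$. We can therefore choose $z_m\in\mathcal X_m^N$, and compact convex sets $K_m\ni0$ of centred vectors in the trace of $\bar F_m$ on $z_m$, such that

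$$\sum_m\mathrm E\max_{\theta\in K_m}\big[2\langle\varepsilon,\theta\rangle_N-\|\theta\|_N^2\big]\ge\tfrac25 .$$

The maximizer $\theta_m(\varepsilon)$ is the projection of $\varepsilon$ onto $K_m$, so $\|\theta_m\|_N^2\le\langle\varepsilon,\theta_m\rangle_N$. Put $\alpha_m=\mathrm E\langle\varepsilon,\theta_m\rangle_N$. Then $\alpha=\sum_m\alpha_m\ge1/5$.

Let $\tau_m$ be independent uniform permutations of the coordinates, and set $\Theta_m=\tau_m\theta_m(\tau_m^{-1}\varepsilon)\in\tau_mK_m$. Given $\varepsilon$, these vectors are independent. The conditional mean of $\Theta_m$ is centred and is fixed by every permutation that fixes $\varepsilon$. It is thus a multiple of $\varepsilon$. Since $\tau_m^{-1}\varepsilon$ is uniform, taking the inner product with $\varepsilon$ identifies it as $\alpha_m\varepsilon$. For $\Theta=\sum_m\Theta_m$ we obtain

$$\mathrm E\langle\varepsilon,\Theta\rangle_N=\alpha,\qquad\mathrm E\|\Theta\|_N^2\le\alpha^2+\alpha .$$

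Use $\Theta/(1+\alpha)$ as a candidate. For some fixed choice of the permutations, $K=\sum_m\tau_mK_m$ satisfies

$$\mathrm E\max_{\theta\in K}\big[2\langle\varepsilon,\theta\rangle_N-\|\theta\|_N^2\big]\ge\frac\alpha{1+\alpha}\ge\frac16 .$$

The maximizer lies in $\mathbb B$, so $\mathrm E\max_{K\cap\mathbb B}\langle\varepsilon,\theta\rangle_N\ge1/12$. The set $K$ lies in the trace of $\bar F_J$ on the design with columns $\tau_mz_m$.

It remains to pass from correlation to shattering, as in Elton (1983). By Lemma 10 there is a universal $\delta>0$ such that $K\cap\mathbb B$ has a $1/24$-net of size at most $e^{Cd}$, where $d=\mathrm{fat}(\bar F_J,\delta)\ge1$. Given the matching, $\langle\varepsilon,\theta\rangle_N$ is a Rademacher sum of variance at most $2/N$ for $\theta\in\mathbb B$. The sub-Gaussian maximal inequality gives

$$\tfrac1{12}\le\tfrac1{24}+C\sqrt{d/N}.$$

Thus $d\ge cN$. Lemma 9 yields $\mathrm{fat}(F_J,\delta/16)\ge d/16$. ∎

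### A.2. Part (ii)

The first inequality is immediate from the definition. Suppose that $\bar F_J$ shatters $\lambda N$ points at scale $L$. We reach a contradiction for a suitable universal integer $\lambda$ and a universal $L$.

Represent each vertex of $LQ\subset\mathbb R^{\lambda N}$ as a sum of components. Let $K_m$ be the symmetric convex hull of the centred versions of the $m$-th components used. It lies in the trace of $\bar F_m$, and $K=\sum_mK_m$ satisfies $K+\mathbb R\mathbf 1\supset LQ$. Fix $\eta=1/140$.

*Step 1: covering one component.* We claim that

$$K_m\subset X_m+\eta K_m+D_m,\qquad\log|X_m|\le CN\varrho_m,\qquad D_m=6K_m\cap C\sqrt{\varrho_m}\,\mathbb B,\tag{5}$$

with $C$ independent of $\lambda$ and $L$.

If $N\varrho_m\ge1/16$, take $j=\min\{\lceil17N\varrho_m\rceil,N\}$, so that $2\le j\le33N\varrho_m$. The class $\bar F_m$ cannot shatter $j$ points at scale $\sqrt{j/N}$. For $j=N$ that would force $\varrho_m=1$. For $j<N$, Lemma 11 would give $\varrho_m\ge j/(16N)>\varrho_m$. Lemma 10 now gives (5).

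If $N\varrho_m<1/16$, suppose that some function in $\bar F_m$ takes two values $2h$ apart. Since $\bar F_m$ is symmetric and closed under adding constants, it shatters two points at scale $h$. Lemma 11 forces $h\le16\varrho_m\sqrt{N/2}\le3\sqrt{\varrho_m}$. Thus $K_m\subset3\sqrt{\varrho_m}\,\mathbb B$, and (5) holds with $X_m=\{0\}$.

Adding (5) over $m$, with $X=\sum_mX_m$ and $D=\sum_mD_m$, gives

$$K\subset X+\eta K+D,\qquad\log|X|\le C_1N,\tag{6}$$

where $C_1$ does not depend on $\lambda$ or $L$.

*Step 2: the width of $D$.* Split the points into $\lambda$ blocks of size $N$. Let $\varepsilon$ consist of independent balanced sign vectors $\varepsilon^b$, one per block. For $\theta\in D_m$, the restriction $\theta^b/6$ lies in a trace of $\bar F_m$, and $\|\theta^b\|_N^2\le C\lambda\varrho_m$. The definition of $\varrho_m$ gives

$$\mathrm E\max_{\theta\in D_m}2\langle\varepsilon^b,\theta^b/6\rangle_N\le\varrho_m+C\lambda\varrho_m .$$

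Put $p=\lambda N/2$. Summing over blocks and components, we get

$$\mathrm E\max_{\theta\in D}\sum_i\varepsilon_i\theta_i\le tp,\qquad t=C\lambda.$$

Fix matchings within the blocks for which the conditional expectation is also at most $tp$. Let $T:\mathbb R^{2p}\to\mathbb R^p$ take the differences along the matched pairs. Lemma 12 gives $TD\subset X'+2tQ$ with $|X'|\le35^p$, where $Q$ is now the cube in $\mathbb R^p$.

*Step 3: comparing volumes.* The map $T$ annihilates constants, so $TK\supset2LQ$. Choose $L=t/\eta$. Then $2tQ\subset\eta TK$, and (6) gives

$$TK\subset TX+X'+2\eta\,TK .$$

The volume of $TK$ is positive and finite. Hence $1\le e^{C_1N}(70\eta)^p=e^{C_1N}2^{-\lambda N/2}$, which is false once $\lambda>2C_1/\log2$. ∎

## Appendix B. Proofs of Theorems 2 and 4

*Upper bounds for a fixed design.* If $N_J<n$, Theorem 3(ii) and Lemma 10 show that every trace of $F_J$ has metric dimension at most $CN_J$ at scale $C_0\sigma\sqrt{N_J/n}$, for a universal $C_0$. If $N_J\ge n$, the same holds for traces on at most $n+1$ points by comparing volumes of balls.

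With $\beta=4\sigma^2$, (3) gives $\log W_J\le CN_J$. Theorem 1 with the prior $W_J^{-1}\sum_{\theta\in S_J}\delta_\theta$ proves the upper bound in Theorem 2. With the full prior it proves Theorem 4(a) with $\sigma^2N_J/n$ in place of $\mathcal R_n(F_J)$, and the lower bound below allows this replacement. The estimator $y$ has risk $\sigma^2$, which completes the upper bound in (b).

*Upper bound for the population norm.* We use a transductive prior, as in Catoni (2007). Take $\beta=4\sigma^2+5B^2$. Given a test point $x_0$, build the prior on $x_0,\dots,x_n$ from the parts of the traces lying in $(-2B,2B)^{n+1}$. Select each net greedily along a fixed enumeration of a countable dense subclass. The construction is then measurable and commutes with permutations of the points.

Imagine that $y_0$ is also available, and use Bernoulli weights $\omega_0,\dots,\omega_n$. For $f^{\rm o}\in F_J$ with $|J|=s$, Theorem 1 and (3) bound the mean squared error over the $n+1$ points by $C'\sigma^2\{N_J+s\log(eM/s)\}/n$. By exchangeability this also bounds the expected error at $x_0$.

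Conditioning on $\omega_0=0$ at most doubles that error, and on this event the prediction does not use $y_0$. Averaging over the other weights gives the required estimator. The zero estimator has risk at most $B^2$, which accounts for the minimum in $\psi$.

*Lower bounds.* We use the following consequence of Assouad's lemma (Tsybakov, 2009).

**(A)** Suppose that a trace of $F$ on $k\le n$ points contains $z+\{-a,a\}^k$, where $a^2\le\sigma^2k/n$. Then $\mathcal R_n(F)\ge ca^2$. If $z=0$ and $B\ge\sigma$, then also $\mathcal P_n(F,B)\ge ca^2$.

To see this, repeat each point between $n/(2k)$ and $2n/k$ times, or take $P$ uniform on the points. The Kullback–Leibler divergence between adjacent vertices is then at most $4$.

If $N_J=2$, apply (A) to the intercept with $k=1$. Otherwise $N=N_J-2$ satisfies $N_J/2\le N<n$, and the sum in (1) is at least $1/2$. Theorem 3(i) and (A) give $\mathcal R_n(F_J)\ge c\sigma^2N_J/n$. For symmetric classes the cube is centred, so the same bound holds for $\mathcal P_n$.

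For the selection term, let $q=\lfloor\log_2(\lfloor M/s\rfloor+1)\rfloor\ge c\log(eM/s)$. Put $k=\min\{sq,n\}$ and $a=\frac\sigma2\sqrt{k/n}$. By convexity, each $F_m$ contains a function $g_m$ with $g_m(v_m)-g_m(u_m)=2a$ at some inputs $u_m,v_m$.

Index $sq$ design points by pairs $(l,i)$ with $l\le s$ and $i\le q$. Reserve a distinct coordinate $m=m(l,U)$ for each $l$ and each nonempty $U\subset\{1,\dots,q\}$. This is possible because $s(2^q-1)\le M$. Let that coordinate equal $v_m$ at the points $(l,i)$ with $i\in U$, and $u_m$ elsewhere. The intercept and at most one function $g_{m(l,U)}$ for each $l$ realize every vector of $\{-a,a\}^{sq}$. Applying (A) to $k$ of the points finishes the proof. ∎

## Appendix C. Proof of Theorem 5

In this appendix all distances are Euclidean, and $\mathbb B_2$ is the Euclidean unit ball. For a bounded set $K$, let $H(K,v)$ be the logarithm of the largest size of a $v$-separated subset. Increments of $H$ were used by Yang and Barron (1999). Steps 2 and 3 adapt Ruzsa's triangle and covering arguments (see Tao and Vu, 2006).

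*Step 1: risk controls entropy increments.* For bounded convex $K$ and $\tau>0$, we claim that

$$H(K,v)-H(K,2v)\le C\,\mathsf r(K;\tau)/\tau^2\qquad\text{whenever }v^2\ge C\,\mathsf r(K;\tau).\tag{7}$$

Write $\mathsf r=\mathsf r(K;\tau)$. For $v^2=8\mathsf r$ and $\theta\in K$, Fano's inequality bounds the log-size of any $v$-separated subset of $K\cap(\theta+2v\mathbb B_2)$ by $32\mathsf r/\tau^2+2\log2$. Contracting towards $\theta$ extends this bound to all larger $v$. Covering $K$ by $e^{H(K,2v)}$ such balls shows that the same quantity bounds the increment.

The two-point bound $\mathsf r\ge c\min\{\tau^2,\mathrm{diam}(K)^2\}$ removes the additive constant. Either $\mathsf r\ge c\tau^2$, or $H(K,v)=0$ for $v^2\ge\mathsf r/c$.

*Step 2: symmetrization.* Let $D=K-K$. Take largest $v$-separated subsets of $K$ and $D$, and write each element of the latter as $w=x_w-y_w$ with $x_w,y_w\in K$. Map a pair $(z,w)$ of points from these subsets to $(z+x_w,z+y_w)\in2K\times2K$.

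If two images are within $v/2$ in both coordinates, then their $w$'s coincide, and so do their $z$'s. The set $2K$ splits into $e^{H(K,v/8)}$ parts of diameter at most $v/2$. Hence

$$H(K,v)\le H(D,v)\le2H(K,v/8)-H(K,v).$$

It follows that (7) holds with $D$ on its left side, for a larger $C$. We also have

$$H(D\cap R\mathbb B_2,2v)\le H(D,v)-H(D,4R)\qquad(v\le R).\tag{8}$$

Indeed, the midpoints between a $4R$-separated subset of $D$ and a $2v$-separated subset of $D\cap R\mathbb B_2$ are $v$-separated.

*Step 3: covering one summand.* Take $\sigma=1$. Summands that are single points need no covering. Let $2^l\le s<2^{l+1}$, and put

$$r_{m,j}=\mathsf r(K_m;2^{-j}),\qquad A_m=\sum_{j=0}^l2^jr_{m,j}\le2\sum_{t=1}^s\mathsf r(K_m;1/t),\qquad A=\sum_mA_m .$$

We shall bound diameters and sizes of finite subsets of $\sum_mK_m$. We may thus replace each $K_m$ by a bounded convex subset, keeping the $r_{m,j}$ as upper bounds on its risks.

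Let $D_m=K_m-K_m$ and $h(v)=H(D_m,v)-H(D_m,2v)$. By Step 2, $h(v)\le C4^jr_{m,j}$ for $v\ge u_j:=C\sqrt{r_{m,j}}$.

Choose a maximal $X_m\subset D_m$ whose nonzero differences avoid $D_m/16+2u_0\mathbb B_2$. The sums of its points with those of a $2u_0$-separated subset of $D_m/32$ are distinct, are $2u_0$-separated, and lie in $2D_m$. Therefore

$$\log|X_m|\le H(D_m,u_0)-H(D_m,64u_0)\le CA_m.$$

By maximality, every point of $D_m$ is in $X_m+D_m/16$ up to a remainder in $3D_m\cap2u_0\mathbb B_2$. Thus

$$D_m\subset X_m+D_m/16+3E_m,\qquad E_m=D_m\cap u_0\mathbb B_2.\tag{9}$$

Put $v_i=2^{1-i}u_0$, and let $i_*$ be the last index with $v_i\ge u_l$. By (8), $H(E_m,2v_i)\le\sum_{k=0}^ih(v_k)$ for $i\ge1$. Dudley's chaining bound gives a $2v_{i_*}$-net $Y_m$ of $E_m$ with Gaussian width

$$w(Y_m)\le C\sum_{i\le i_*}v_i\Big(\sum_{k\le i}h(v_k)\Big)^{1/2}\le C\sum_{i\le i_*}v_i\sqrt{h(v_i)}\le CA_m .$$

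In the last step, the terms with $v_i\ge u_0$ contribute at most $Cr_{m,0}$. Those with $u_j\le v_i<u_{j-1}$ contribute at most $Cu_{j-1}2^j\sqrt{r_{m,j}}\le C2^jr_{m,j-1}$. The radius of the net is at most $4u_l\le C\sqrt{A_m/s}$.

*Step 4: summation.* These radii sum to at most $C\sqrt A$, and $w(\sum_mY_m)\le CA$. By Sudakov's inequality, $\sum_mY_m$ is covered by at most $e^{CA}$ balls of radius $\sqrt A$. Adding (9) over $m$, with $D=\sum_mD_m$, gives

$$D\subset X+D/16+v_*\mathbb B_2,\qquad\log|X|\le CA,\qquad v_*=C\sqrt A .$$

If $A$ is below a small constant, then $|X|=1$. Hence $\mathrm{diam}(D)\le C\sqrt A$, and a constant estimator proves (4).

Otherwise, cover $D/16$ by balls of radius $v\ge v_*$. This yields $H(D,4v)\le CA+H(D,16v)$. Iterating and using (8), with $a=8v_*$, we obtain

$$H(D\cap2R\mathbb B_2,a)\le CA\log(3R/a)\qquad(R\ge a).$$

Any subset of $\sum_mK_m$ lying in a ball of radius $R$ translates into $D\cap2R\mathbb B_2$. So $\sum_mK_m$ has metric dimension at most $CA$ at Euclidean scale $a$. Theorem 1 and (3) give risk at most $C(A+1)$, which proves (4).

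*Step 5: optimality.* Let $\delta=\mathrm{diam}(K)>0$ and $\phi(u)=\mathsf r(K;\sqrt u)$. The function $\phi$ is nondecreasing, and $\phi(u)/u$ is nonincreasing by convexity of $K$. Its least concave majorant $\tilde\phi$ is therefore at most $2\phi$. Moreover,

$$c\min\{u,\delta^2\}\le\phi(u)\le\min\{u\dim K,\delta^2\}.$$

Choose finitely many numbers $b_k\in(0,\delta]$ such that $|\{k:b_k^2>u\}|=\lceil\tilde\phi'(u)\rceil$ for almost every $u<\delta^2$. By Donoho et al. (1990), the box with half-sides $b_k$ has risk, at variance $u$, of order

$$\sum_k\min\{b_k^2,u\}=\int_0^{\min\{u,\delta^2\}}\lceil\tilde\phi'\rceil\asymp\phi(u).$$

Again take $\sigma=1$, and put $t_k=\min\{s,\lceil1/b_k\rceil\}$. For each $k$, divide $s$ copies of the box into $\lfloor s/t_k\rfloor$ groups of at least $t_k$ copies. Within a group, align the $k$-th edges along one coordinate axis, using a new axis for every group and every $k$. The sum of the copies is a box, and its risk is at least

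$$c\sum_k\frac s{t_k}\min\{1,t_k^2b_k^2\}\ge cs\sum_k\min\{1,b_k,sb_k^2\}\ge cs\sum_{t=1}^s\sum_k\min\{b_k^2,t^{-2}\}.$$

This is the right side of (4) up to a constant. ∎

## Appendix D. Proofs of Corollary 6 and Theorem 7

**Corollary 6.** Theorem 1, with a uniform prior on a sup-norm net of radius $u$, bounds the risk of one component at noise level $1/t$ by $C\{u^2+Au^{-p}/(nt^2)\}$. The best $u$ gives $C_{A,p}(nt^2)^{-2/(2+p)}$. Apply (4), with the line of constants as an extra summand, and sum over $t$.

For the lower bound, if $s$ or $n$ is bounded it suffices to apply (A) to one component or to the intercept. Otherwise we may assume $s\ge8$. Lemma 11 gives, for $2\le j\le N$,

$$\sum_m\varrho_m\big(N,\sqrt{N/n}\big)\ge\frac{sj}{16N}\min\{1,A'\sqrt n\,j^{-1/2-1/p}\}.$$

Take $j=\max\{2,\lceil8N/s\rceil\}$ if $p<2$, and $j=N$ if $p>2$. The right side is at least $1/2$ for all even $N\le c_{A',p}\Lambda_p(s)n^{p/(2+p)}$. Theorem 2 concludes the proof. ∎

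**Theorem 7, upper bound.** We use a localized form of the Fourier argument for matchings (see Bobkov and Ledoux, 2021). Let $N\ge\sqrt n$ and $a=\sqrt{N/n}$. Put $q=\lceil n^{1/4}\rceil$ and $q'=\lceil\sqrt N\rceil$.

Extend $f$ to a periodic function by reflection. Convolution with a product Jackson kernel gives a 1-Lipschitz trigonometric polynomial $f_q$, of degree at most $2q$ in each variable, with $\|f-f_q\|_\infty\le C/q$. The Fourier coefficients $g_k$ of $f_{q'}-f_q$ satisfy $\sum_k(q^2+|k|^2)|g_k|^2\le C$.

The covariance matrix of $\varepsilon$ is at most $2I$. On every design, the Cauchy–Schwarz inequality therefore gives

$$\mathrm E\sup_f\langle\varepsilon,f-f_q\rangle_N\le\frac C{q'}+C\Big(\frac1N\sum_{\|k\|_\infty\le2q'}\frac1{q^2+|k|^2}\Big)^{1/2}\le C\sqrt{\frac{\log(eN/\sqrt n)}N}.$$

Also $\|f\|_N^2\ge\frac12\|f_q\|_N^2-C/q^2$. The functions $f_q$ lie in a linear space of dimension at most $Cq^2$, so

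$$\mathrm E\sup_f\Big[\frac{2\langle\varepsilon,f_q\rangle_N}a-\frac{\|f_q\|_N^2}{2a^2}\Big]\le\frac{Cq^2}N.$$

Together these bounds give

$$\varrho_m(N,a)\le C\frac{\sqrt n}N\sqrt{\log(eN/\sqrt n)}.$$

Hence $N_J\le Cs\sqrt{n\log(es)}$.

**Theorem 7, lower bound.** One component shatters $j$ points at scale $c/\sqrt j$, so (A) handles bounded $s$. For large $s$, divide the square into $q^2$ equal cells, with $q$ as above. In each cell, draw an even number $k$ of independent uniform points from the concentric square of half the side length. Thus $N=kq^2$.

Let $k_+$ and $k_-$ count the two signs in a cell. Then $\mathrm E(k_+-k_-)^2\le k$. Ajtai et al. (1984) show that, for large $j$, two independent uniform samples of size $j$ in the unit square have expected optimal matching cost at least $c\sqrt{j\log j}$. Apply this given the signs, with $j=\min\{k_+,k_-\}$. For large $k$, Kantorovich duality supplies a 1-Lipschitz function $g$, vanishing at the centre of the cell, with

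$$\mathrm E\sum_{i\text{ in the cell}}\varepsilon_ig(x_i)\ge\frac{c\sqrt{k\log k}-\sqrt k}q\ge\frac{c\sqrt{k\log k}}{2q}.$$

Multiply $g$ by a $4q$-Lipschitz cutoff that equals $1$ on the inner square and $0$ on the boundary of the cell. Glue the cells together and divide by $5$. The resulting $f$ is 1-Lipschitz, with $\|f\|_\infty\le1/q$ and $\mathrm E\langle\varepsilon,f\rangle_N\ge c\sqrt{(\log k)/N}$. For large $k$ it follows that

$$\varrho_m\big(N,\sqrt{N/n}\big)\ge\frac{c\sqrt{n\log k}-n/q^2}N\ge\frac{c'\sqrt{\log k}}k .$$

Choose $k$ to be about a small constant times $s\sqrt{\log s}$, so that $\sum_m\varrho_m\ge1/2$. Theorem 3(i) and (A), applied to at most $n$ of the shattered points, give risk at least $c\min\{1,N/n\}$. ∎

## Appendix E. Auxiliary Lemmas

Let $P_I$ be the projection onto the coordinates in $I$, with the convention $\mathrm{vol}(P_\emptyset K)=1$. We use three published results.

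- **Haussler et al. (1994).** A set $V\subset\{-1,1\}^k$ of VC dimension $d$ spans at most $d|V|$ edges of the cube.
- **Rogers and Shephard (1957, 1958).** A convex body $A\subset\mathbb R^k$ satisfies $\mathrm{vol}(A-A)\le4^k\mathrm{vol}(A)$. For a convex body $A\subset\mathbb R^k\times\mathbb R^j$, the volume of its projection onto $\mathbb R^k$ times that of its section by $\mathbb R^j$ is at most $\binom{k+j}j\mathrm{vol}(A)$.
- **Rudelson and Vershynin (2006, Theorem 1.3).** Suppose that $\mathrm{fat}(G,4h)\le\frac12\mathrm{fat}(G,h)$ for all $h>0$. Then, for every finitely supported probability measure $\mu$, a $u$-separated subset of $G$ in $L_2(\mu)$ has at most $\exp\{C\,\mathrm{fat}(G,cu)\}$ elements.

**Lemma 8** *Let $K\subset\mathbb R^N$ be compact and convex, and let $I$ maximize $4^{-|I|}\mathrm{vol}(P_IK)$. Then $|I|\le4\,\mathrm{fat}(K,1)$.*

**Proof** Let $k=|I|\ge1$ and $A=P_IK$, which has positive volume. Maximality gives, for $i\in I$,

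$$\mathrm{vol}(A\cap(A+2e_i))\ge\mathrm{vol}(A)-2\,\mathrm{vol}(P_{I\setminus\{i\}}A)\ge\tfrac12\mathrm{vol}(A).$$

Put $V_z=\{v\in\{-1,1\}^I:z+v\in A\}$. The integral of $|V_z|$ over $z$ is $2^k\mathrm{vol}(A)$. The integral of its number of edges is at least $k2^{k-2}\mathrm{vol}(A)$. Some nonempty $V_z$ thus spans at least $k|V_z|/4$ edges, so its VC dimension is at least $k/4$. Convexity fills in the corresponding cube. ∎

**Lemma 9** *Every convex class satisfies $\mathrm{fat}(F-F,32a)\le16\,\mathrm{fat}(F,a)$.*

**Proof** Take $a=1$. If $F-F$ shatters $k$ points at scale $32$, the trace of $F$ contains a polytope $A$ with $A-A\supset32Q$. The function $z\mapsto\mathrm{vol}(A\cap(z+32Q))$ has integral $64^k\mathrm{vol}(A)$. Its support lies in a translate of $2(A-A)$, which has volume at most $8^k\mathrm{vol}(A)$. So some $A'=A\cap(z+32Q)$ has $4^{-k}\mathrm{vol}(A')\ge2^k$.

For every $I$ we have $4^{-|I|}\mathrm{vol}(P_IA')\le16^{|I|}$. The maximizer for $A'$ thus has $|I|\ge k/4$, and Lemma 8 applies. ∎

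**Lemma 10** *Let $K\subset\mathbb R^N$ be compact, convex and symmetric, with $\mathrm{fat}(K,a)\le d$ and $d\ge1$. For $0<\eta\le1$ there is a set $X$ such that*

$$K\subset X+\eta K+(6K\cap Ca\mathbb B),\qquad\log|X|\le Cd\log(3/\eta).$$

*Consequently, if $F$ is convex and $\mathrm{fat}(\frac12(F-F),a)\le d$, then every trace of $F$ has metric dimension at most $Cd$ at scale $Ca$.*

**Proof** Take $a=1$ and $I$ as in Lemma 8, so that $k=|I|\le4d$. Let $K_0=\{\theta\in K:P_I\theta=0\}$.

Suppose that $K_0$ shatters a set $U$ of $j\ge1$ coordinates at scale $h\ge1$. Then $U$ is disjoint from $I$, and $P_UK_0$ is a section of $P_{I\cup U}K$. The Rogers–Shephard inequality and the maximality of $I$ give

$$(2h)^j\le\binom{k+j}j\frac{\mathrm{vol}(P_{I\cup U}K)}{\mathrm{vol}(P_IK)}\le\{4e(1+k/j)\}^j .$$

For $h\ge4e$ this yields $j\le44d/h$. For $1\le h\le4e$ the same bound follows from $j\le d$.

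To meet the regularity hypothesis of Rudelson and Vershynin, we enlarge $K_0$. Let $\nu(h)=\lfloor44d/h\rfloor$ for $h>1$ and $\nu(h)=\lfloor(44d+N)/h\rfloor$ for $h\le1$. Put

$$b_i=\max\{h:\nu(h)\ge i\},\qquad G=K_0\times\prod_{i\ge1}[-b_i,b_i].$$

Then $\nu(h)\le\mathrm{fat}(G,h)\le2\nu(h)$ and $\nu(4h)\le\nu(h)/4$, so their theorem applies to $G$. With $\mu$ uniform on the first $N$ coordinates, it shows that $3K_0$ has a $C$-net $X_2\subset3K_0$ of size at most $e^{Cd}$.

By the volumetric bound there is $X_1\subset K$, of size at most $(3/\eta)^k$, with $P_IK\subset P_IX_1+\eta P_IK$. Lifting this inclusion gives $K\subset X_1+\eta K+3K_0$. Take $X=X_1+X_2$.

For the consequence, let $S$ be a finite $a'$-separated subset of a trace, lying in a ball of radius $r\ge a'$. Apply the first part to $K=\frac12\mathrm{conv}(S-S)\subset r\mathbb B$ with $\eta=a/r$. Then $K$ is covered by at most $(3r/a)^{Cd}$ balls of radius $(C+1)a$, and it contains a translate of $S/2$. With $a'=4(C+1)a$, each ball contains at most one point of that translate. Hence $|S|\le(3r/a')^{C'd}$ for a universal $C'$. ∎

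**Lemma 11** *If $\bar F_m$ shatters $j$ points at scale $h$, where $2\le j\le N$ and $N$ is even, then*

$$\varrho_m(N,a)\ge\frac1{16}\min\Big\{\frac jN,\ \frac ha\sqrt{\frac jN}\Big\}.$$

**Proof** Take $a=1$. Repeat each of the points between $N/(2j)$ and $N/2$ times, to obtain $N$ inputs. Let $\Sigma_l$ be the sum of the signs at the $q$ copies of the $l$-th point.

Pair these copies with $q$ other inputs. The number $T\le q$ of pairs with opposite signs has mean at least $q/2$. Given everything except the order within the pairs, $\Sigma_l$ is a constant plus $T$ independent signs. Khintchine's inequality gives

$$\mathrm E|\Sigma_l|\ge\mathrm E\sqrt{T/2}\ge\mathrm ET/\sqrt{2q}\ge\sqrt{q/8}.$$

For $t\le h$, fit the value $t\,\mathrm{sign}(\Sigma_l)$ at the $l$-th point. This shows that $\varrho_m\ge\frac t2\sqrt{j/N}-t^2$. Take $t=\min\{h,\frac14\sqrt{j/N}\}$. ∎

**Lemma 12** *Let $Y\subset\mathbb R^p$ be compact, convex and symmetric. Suppose that $\mathrm E\max_{y\in Y}\sum_i\zeta_iy_i\le tp$ for independent fair signs $\zeta_i$. Then $Y$ is covered by at most $35^p$ translates of $2tQ$.*

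**Proof** Let $Z=Y+tQ$ have support function $h_Z$ and polar body $Z^\circ$. For $U$ uniform on $Q$, Jensen's inequality gives $\mathrm Eh_Z(U)\le\mathrm Eh_Z(\zeta)\le2tp$. By Markov's inequality, $4tpZ^\circ$ contains at least half the volume of $Q$. Thus $\mathrm{vol}(Z^\circ)\ge\frac12(2tp)^{-p}$.

The Blaschke–Santaló inequality gives $\mathrm{vol}(Z)\,\mathrm{vol}(Z^\circ)\le(2\pi e/p)^p$, so $\mathrm{vol}(Z)\le2(4\pi et)^p$. A maximal packing by cubes $y+tQ$ with $y\in Y$ therefore has at most $2(2\pi e)^p\le35^p$ members. The doubled cubes cover $Y$. ∎
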